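\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{maintheorem}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition*}{Definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cI}{\mathcal I}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title[Hypercontractivity at the critical point]{Hypercontractivity for polynomials of the critical planar Ising model}
\author{Claude}
\date{Autonomous unpublished manuscript}

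\begin{document}

\begin{abstract}
Let $f$ be a polynomial of degree $d$ in the spins of the Ising model on $\Z^2$. For independent spins, Bonami (1970) proved that $\|f\|_p\le(p-1)^{d/2}\|f\|_2$, so that $f$ has tails $\exp(-c\,r^{2/d})$ on the scale of its standard deviation. Tail bounds of this shape are known for Ising models at high temperature, by arguments that require a spectral gap. We prove that $\|f\|_p\le(Cp)^{d/2}\|f\|_2$ for all $\beta\le\beta_c$, the critical point included, with a constant that does not depend on the temperature, the domain, the boundary condition or the degree. The inequality fails for every $\beta>\beta_c$. It passes to the scaling limit, and it determines up to constants the total variation distance from the critical model to any other Ising model.
\end{abstract}

\maketitle

\section{Introduction}

A low-degree polynomial of independent random signs is rarely much larger than its standard deviation. The precise statement is Bonami's inequality~\cite{Bonami}, $\|f\|_p\le(p-1)^{d/2}\|f\|_2$ for $f$ of degree $d$ and $p\ge2$; its Gaussian counterpart is due to Nelson~\cite{Nelson}. We ask whether it survives at a phase transition. The Ising model on a finite set $V\subset\Z^D$, with nearest-neighbor couplings $\{J_{xy}\}$ and fields $\{h_x\}$, is the measure on $\{\pm1\}^V$ defined by
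\[
\pi(\sigma)=\mathcal Z^{-1}e^{-H(\sigma)}\,,\qquad H(\sigma)=-\sum_{x\sim y}J_{xy}\sigma_x\sigma_y-\sum_xh_x\sigma_x\,.
\]
Boundary conditions are absorbed into the fields. We write $\|\cdot\|_p$ for the norm of $L^p(\pi)$ and $\beta_c$ for the critical inverse temperature, and we measure distances in $\ell^\infty$.

Our hypothesis asks that spins outside an annulus change probabilities inside it by a bounded factor. The factor need not be close to~$1$, and no rate of decay is assumed.

\begin{definition*}
A probability measure $\pi$ on $\{\pm1\}^V$ is \emph{$M$-mixing} if the following hold.
\begin{enumerate}[(i)]
\item For $B\subset V$, the law of $\sigma_B$ given the other spins depends only on the spins in $\partial B=\{x:\dist(x,B)=1\}$.
\item Given all other spins, a spin takes each value with probability at least $1/M$.
\item If $S,T,U\subset V$ are disjoint and $\dist(S,T)>3\diam S$, then for all $\eta,\zeta,\zeta',\xi$,
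\[
\pi(\sigma_S=\eta\mid\sigma_T=\zeta,\ \sigma_U=\xi)\le M\,\pi(\sigma_S=\eta\mid\sigma_T=\zeta',\ \sigma_U=\xi)\,.
\]
\end{enumerate}
\end{definition*}

For contracting Ising models on $N$ spins, Gheissari, Lubetzky and Peres~\cite{GLP} showed that a degree-$d$ polynomial with bounded coefficients has variance $O(N^d)$ and, up to a polynomial prefactor, tails $\exp(-c\,r^{2/d})$ on the scale $N^{d/2}$; see also~\cite{DDK}. Under Dobrushin's condition, G\"otze, Sambale and Sinulis~\cite{GSS} removed the prefactor, and Adamczak \emph{et al.}~\cite{AKPS} obtained bounds of the same form as for Gaussian polynomials. These last two works rest on a log-Sobolev inequality, which is now known for all $\beta<\beta_c$~\cite{BD,DSS}. At $\beta_c$ the susceptibility is infinite. There is then no uniform Poincar\'e or log-Sobolev inequality, and Gaussian concentration for Lipschitz functions fails~\cite{CGT}.

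The bounds that remain available at $\beta_c$ miss the true size of the fluctuations. Griffiths' inequality and Newman's inequality~\cite{Newman} control $f$ through the absolute values of its coefficients. This ignores cancellations, and at criticality cancellations change the exponent. In a square of side $n$, the magnetization, the energy and the staggered magnetization each consist of order $n^2$ monomials with coefficients $\pm1$, yet their variances have orders $n^{15/4}$, $n^2\log n$ and $n^2$. Gaussian domination~\cite{FSS} does see signs when $d=1$, but it gives the frequency $k$ the weight $|k|^{-2}$, whereas the variance gives it the weight $|k|^{-7/4}$.

Our main result is that Bonami's inequality nevertheless holds up to and at the critical point. To our knowledge this is new at $\beta_c$ even for $d=1$ and $p=4$. The dependence on both $p$ and $d$ is optimal up to the value of $C$, already for independent spins.

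\begin{maintheorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\pi$ be an Ising model on a finite subset of $\Z^2$ with
\begin{equation}\label{eq:hyp}
0\le J_{xy}\le\beta_c=\tfrac12\log(1+\sqrt2)\qquad\mbox{and}\qquad|h_x|\le2\,.
\end{equation}
Then every polynomial $f$ of degree $d\ge1$ in the spins satisfies
\begin{equation}\label{eq:bonami}
\|f\|_p\le(Cp)^{d/2}\,\|f\|_2\qquad\mbox{for all $p\ge2$}\,,
\end{equation}
and, for all $r>0$,
\begin{equation}\label{eq:tail}
\P_\pi\Big(|f-\E_\pi f|>r\sqrt{\var_\pi(f)}\Big)\le3\exp\big(-r^{2/d}/C\big)\,.
\end{equation}
More generally, \eqref{eq:bonami}--\eqref{eq:tail} hold with $C=C(D,M,R)$ whenever $\pi$ is $M$-mixing on a finite subset of $\Z^D$ and $f$ is a sum of functions, each depending on the spins in a union of at most $d$ sets of diameter at most $R$.
\end{maintheorem}

Since $4\beta_c<2$, condition~\eqref{eq:hyp} covers every boundary condition. By taking limits, the theorem also holds in infinite volume.

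\begin{remark}
The range $\beta\le\beta_c$ is sharp. Let $\beta>\beta_c$, let $m>0$ be the magnetization of the plus state on $\Z^2$, and let $f=\sum_{|x|\le n}(\sigma_x-m)$. Truncated correlations decay exponentially~\cite{MW}, so $\|f\|_2=O(n)$. With probability $e^{-O(n)}$ all spins at distance $n+1$ from the origin are minus, and given this event the mean of $f$ is at most $-mn^2$. Hence $\|f\|_p\ge cn^2$ for $p=n$, while~\eqref{eq:bonami} would give $O(n^{3/2})$.
\end{remark}

\begin{remark}
In dimension $D\ge3$ the theorem applies for every $\beta<\beta_c$, with $C=C(D,\beta)$; see Lemma~\ref{lem:ising}. We do not settle the case $\beta=\beta_c$. For $D=3$ that lemma reduces it to a bound on annulus crossings, and a related one-sided estimate appears in~\cite{LMX}. For $D\ge4$ we expect condition (iii) to fail at $\beta_c$.
\end{remark}

\begin{remark}
Let $\Phi$ be the scaling limit of the critical planar magnetization field~\cite{CGN}. Its covariance is a multiple of $|x-y|^{-1/4}$~\cite{CHI}. A polynomial of degree $d$ in $\Phi(\varphi_1),\ldots,\Phi(\varphi_n)$, with $\varphi_i\in C_c^\infty(\R^2)$, is a limit in law of degree-$d$ polynomials in the spins. By~\eqref{eq:bonami} all moments converge, so \eqref{eq:bonami} holds for $\Phi$. This gives a form of Nelson's estimate for a non-Gaussian conformal field. Let $\Pi_d$ project onto the closed span of the polynomials of degree at most $d$, minus that of the polynomials of lower degree. Then by Cauchy--Schwarz,
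\[
\Big\|\sum_{d\ge0}\rho^d\,\Pi_dF\Big\|_p\le\sqrt2\,\|F\|_2\qquad\mbox{whenever }\rho^2\le\frac1{2Cp}\,.
\]
The case $d=1$ gives Gaussian domination with the anomalous exponent: for test functions of arbitrary sign, $\E e^{\Phi(\varphi)}\le\exp\big(C'\int|\hat\varphi(k)|^2|k|^{-7/4}dk\big)$.
\end{remark}

The proof averages $f$ over blocks of geometrically increasing size. Block recursions at criticality usually lose a constant factor per scale, and hence a power of the volume, as in~\cite{LS}. Here the $L^2$ losses telescope, and a constant factor is lost only when the degree drops. No critical exponent enters. The proof does not compute the variance of $f$. Our way of rearranging products of local projections into pyramids comes from the detectability lemma of quantum complexity theory~\cite{AALV,AAV}.

\section{Concentration for linear functions}\label{sec:linear}

We first treat $d=1$. This case already uses all the probabilistic input, and \S\ref{sec:general} adds the bookkeeping needed for higher degrees.

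\begin{theorem}\label{thm:linear}
Let $\pi$ be $M$-mixing on a finite subset of $\Z^D$, and let $f$ be a sum of functions that each depend on a set of diameter at most $R$. Then for some $C=C(D,M,R)$ and all $p\ge2$,
\begin{equation}\label{eq:linear}
\|f-\E_\pi f\|_p^2\le Cp\,\var_\pi(f)\,.
\end{equation}
\end{theorem}

We start by checking the hypothesis for the Ising model. For $n\ge0$, contract $\{|x|\le n\}$ to one marked vertex and $\{|x|>3n\}$ to another. Let $\theta_n(\beta)$ be the correlation of the two marked spins in the zero-field model with all couplings equal to $\beta$.

\begin{lemma}\label{lem:ising}
If $\theta:=\sup_n\theta_n(\beta)<1$, then every Ising model on a finite subset of $\Z^D$ with $0\le J_{xy}\le\beta$ and $|h_x|\le K$ is $M$-mixing with $M=M(D,\beta,K)$. The assumption holds when $D=2$ and $\beta=\beta_c$, and when $D\ge2$ and $\beta<\beta_c$.
\end{lemma}

\begin{proof}
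Conditions (i) and (ii) are clear. For (iii), let
\[
\psi(\eta,\zeta)=\log\pi(\sigma_S=\eta,\,\sigma_T=\zeta\mid\sigma_U=\xi)\,,
\]
and put $\Delta(\eta,\zeta)=\psi(\eta,\zeta)-\psi(\eta,-)-\psi(-,\zeta)+\psi(-,-)$. Marginals of log-supermodular measures are log-supermodular~\cite{KR}. So $\Delta$ increases in both arguments, and $0\le\Delta\le\Delta(+,+)=:4\lambda$. The ratio of the two conditional probabilities in (iii) is at most
\[
\max_{\eta'}\exp\big[\Delta(\eta,\zeta)+\Delta(\eta',\zeta')-\Delta(\eta,\zeta')-\Delta(\eta',\zeta)\big]\le e^{8\lambda}\,.
\]
Now replace $\xi$ by the fields it induces, and contract $S$ and $T$ to vertices $o$ and $o'$. The law of $(\sigma_o,\sigma_{o'})$ is proportional to $\exp(\lambda\sigma_o\sigma_{o'}+b\sigma_o+b'\sigma_{o'})$ for some $b,b'$. By changing the field at $o$ we may take $b=0$. The inequality of Ding, Song and Sun~\cite[Theorem~1.1]{DSS} says that in any finite ferromagnet with arbitrary fields,
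\[
\E[\sigma_o\mid\sigma_{o'}=1]-\E[\sigma_o\mid\sigma_{o'}=-1]\le2\,\E_0[\sigma_o\sigma_{o'}]\,,
\]
where $\E_0$ refers to the same couplings with no field. The left side equals $2\tanh\lambda$. If $x\in S$ and $n=\diam S$, then $S$ lies within distance $n$ of $x$ and $T$ lies beyond distance $3n$. Griffiths' inequality therefore gives $\E_0[\sigma_o\sigma_{o'}]\le\theta_n(\beta)$. Thus $\tanh\lambda\le\theta$, which proves (iii).

Each $\theta_n$ is less than $1$, and it is at most the probability that the FK--Ising model with wired boundary crosses the annulus. For $D=2$ and $\beta=\beta_c$, this probability is bounded away from $1$ by the RSW bounds of~\cite{DHN}, which are uniform in the boundary condition. For $\beta<\beta_c$ it tends to $0$. Indeed, a crossing passes through a site with $|x|=2n$, and the wired one-arm probability decays exponentially (see~\cite[Corollary~1.6]{DSS}).
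\end{proof}

From here to the end of \S\ref{sec:general}, $\pi$ is $M$-mixing, and $C$ denotes constants that depend only on $D$ and $M$ unless stated otherwise. Sets of sites are tacitly intersected with $V$. Note that $\pi(\cdot\mid\sigma_U=\xi)$ is again $M$-mixing, on $V\setminus U$. A function is \emph{supported on} $W$ if it depends only on $\sigma_W$, and it \emph{ignores} $B$ if it is supported on the complement of $B$. We write $W^{+t}$ for the set of sites within distance $t$ of $W$.

Let $E_B$ be conditional expectation given the spins outside $B$. This is the orthogonal projection onto the functions that ignore $B$. By (i), $E_B$ and $E_{B'}$ commute when $\dist(B,B')\ge2$. We use two general inequalities. The first is the martingale inequality (see~\cite{RX})
\begin{equation}\label{eq:smooth}
\|u\|_p^2\le\|E_Bu\|_p^2+(p-1)\|u-E_Bu\|_p^2\qquad(p\ge2)\,.
\end{equation}
The second says that if $G$ is a product of $n$ orthogonal projections, one of which is $E$, then
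\begin{equation}\label{eq:proj}
\|u-Eu\|_2^2\le n\big(\|u\|_2^2-\|Gu\|_2^2\big)\,.
\end{equation}
To see this, let $u=u_0,u_1,\ldots,u_n=Gu$ be the successive images. One of them lies in the range of $E$, so $\|u-Eu\|_2\le\sum_i\|u_{i-1}-u_i\|_2$. Now use Cauchy--Schwarz and Pythagoras.

Set $\ell=2^D$ and $L=2\ell+1$. At an integer \emph{scale} $s\ge1$, define for $a\in\Z^D$
\[
Q_a=\{x:|x-sa|<s\}\,,\qquad E_a=E_{Q_a}\,,\qquad\Lambda(a,t)=\{x:|x-sa|\le ts\}\,,
\]
and let $\Lambda(\cA,t)=\bigcup_{a\in\cA}\Lambda(a,t)$. The \emph{cores} $\Lambda(a,\frac12)$ of the blocks $Q_a$ cover $\Z^D$. The projections $E_a$ and $E_b$ commute when $|a-b|\ge2$. Divide the indices into $\ell$ \emph{layers} according to $a\bmod2$, let $j(a)\in\{1,\ldots,\ell\}$ be the layer of $a$, and order the indices layer by layer. A \emph{circuit} is a product with one factor for each $a$, applied in this order, where the factor at $a$ is $E_a$, $I-E_a$ or $I$. Only finitely many blocks meet $V$, so the product is effectively finite. The \emph{sweep} $P$ is the circuit with all factors equal to $E_a$.

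Suppose that $u$ is supported on $W$. If $Q_a$ misses $W$ then $E_au=u$. Otherwise $E_au$ is supported on $W\cup\partial Q_a$, and $\partial Q_a$ meets no block of the same layer. So each layer enlarges supports by at most $2s$, and
\begin{equation}\label{eq:cone}
\mbox{a circuit maps functions supported on $W$ to functions supported on $W^{+2\ell s}$.}
\end{equation}
Factors $E_a$ whose blocks miss $W^{+2\ell s}$ have no effect on such functions. Applying~\eqref{eq:cone} to the factors that precede $a$, we also see that
\begin{equation}\label{eq:kill}
\mbox{a circuit with the factor $I-E_a$ annihilates functions that ignore $\Lambda(a,L)$.}
\end{equation}
A function has \emph{order $k$ at scale $s$} if it is a sum of terms, each supported on a union of at most $k$ sets of diameter at most $4\ell s$. By~\eqref{eq:cone}, a circuit at scale $s$ maps such a function to one of order $k$ at scale $2s$.

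The next lemma is the only place where (iii) is used. It says that, up to a bounded factor per block, resampling removes all dependence on the cores.

\begin{lemma}\label{lem:flat}
Let $\Gamma\subset\Z^D$ be finite. Let $G$ be the circuit with factors $E_a$ for $a\in\Gamma$ and $I$ elsewhere, or the adjoint of that circuit. If $v\ge0$ is supported on $W$ and $W^*\supset W^{+s/4}\setminus\Lambda(\Gamma,\frac12)$, then pointwise
\[
C^{-|\Gamma|}\,\E_\pi[Gv\mid\sigma_{W^*}]\le Gv\le C^{|\Gamma|}\,\E_\pi[Gv\mid\sigma_{W^*}]\,.
\]
\end{lemma}

\begin{proof}
Put $t=s/(4\ell)$ and consider a single block $Q$. Let
\[
S=W\cap Q\,,\qquad W'=(W\setminus Q)\cup(\partial Q\cap S^{+t})\,.
\]
By (i),
\[
E_Qv(\sigma)=\sum_\eta\pi(\sigma_S=\eta\mid\sigma_{\partial Q})\,v(\eta,\sigma_{W\setminus Q})\,.
\]
If two configurations agree on $W'$, then on $\partial Q$ they differ only at distance more than $t$ from $S$. Partition $S$ into at most $C$ sets of diameter at most $t/3$, and apply (iii) to these sets in turn, each time conditioning on the previous ones. This shows that the values of $E_Qv$ at the two configurations are within a factor $C$ of each other. So $E_Qv$ is within a factor $C$ of a nonnegative function supported on $W'$.

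Repeat this for each factor of $G$, using that $E_Q$ preserves pointwise inequalities. The sites added during a layer lie in no block of that layer. One layer therefore replaces the current set by a subset of its $t$-neighborhood that avoids the blocks just used. The total growth is at most $\ell t=s/4$, which is not enough to re-enter the core of a block after it has been cleared. Hence $Gv$ is within a factor $C^{|\Gamma|}$ of a function supported on $W^*$. The same is then true of $\E_\pi[Gv\mid\sigma_{W^*}]$, with the same function.
\end{proof}

\begin{lemma}\label{lem:gap}
If $y\in\Z^D$ and $0\le t\le4L$ is an integer, then for every $u$,
\[
\|u-E_{\Lambda(y,t)}u\|_2^2\le C\sum_{a:\,|a-y|\le t}\|u-E_au\|_2^2\,.
\]
\end{lemma}

\begin{proof}
Let $B=\Lambda(y,t)$, and let $G$ be the ordered product of $E_{Q_a\cap B}$ over $|a-y|\le t$. Apply Lemma~\ref{lem:flat}, with $W^*=\emptyset$, to the measure conditioned on the spins outside $B$. It gives $Gv\ge c\,E_Bv$ for all $v\ge0$, where $c=c(D,M)\in(0,1)$. So $G=cE_B+(1-c)G'$ for a Markov operator $G'$ that preserves $\pi$. For $\bar u=u-E_Bu$ it follows that $\|G\bar u\|_2\le(1-c)\|\bar u\|_2$, and hence
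\[
c\|\bar u\|_2\le\|u-Gu\|_2\le\sum_a\|u-E_{Q_a\cap B}u\|_2\le\sum_a\|u-E_au\|_2\,.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{\emph{Proof of~\eqref{eq:linear}}}]
Assume $\E_\pi f=0$. Let $s_0=\max\{1,\lceil R\rceil\}$ and $s_i=2^is_0$. Put $f_0=f$, and let $f_{i+1}$ be the image of $f_i$ under the sweep at scale $s_i$. Then $f_i$ has order $1$ at scale $s_i$, and $f_i=0$ for large $i$. Let $u_{i,a}$ be the function removed by the factor $E_a$ in the passage from $f_i$ to $f_{i+1}$. By~\eqref{eq:smooth},
\[
\|f\|_p^2\le p\sum_{i,a}\|u_{i,a}\|_\infty^2\,.
\]
Each $u_{0,a}$ depends on a bounded number of spins, so by (ii) the terms with $i=0$ contribute at most $C(D,M,R)\sum_a\|u_{0,a}\|_2^2\le C(D,M,R)\|f\|_2^2$.

For $i\ge1$, use the notation of scale $s_{i-1}$ and let $g_a=(I-E_{\Lambda(2a,4L)})f_{i-1}$. By~\eqref{eq:cone} and~\eqref{eq:kill}, $u_{i,a}$ is unchanged if $f_{i-1}$ is replaced by $g_a$. Since $f_{i-1}$ has order $1$, the function $g_a$ is supported on $\Lambda(2a,6L)$. Lemma~\ref{lem:flat}, applied to $|g_a|$ with $\Gamma=\{b:|b-2a|\le8L\}$ and $W^*=\emptyset$, gives
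\[
\|u_{i,a}\|_\infty\le2\|Pg_a\|_\infty\le C\|g_a\|_2\,.
\]
By Lemma~\ref{lem:gap}, $\sum_a\|g_a\|_2^2\le C\sum_b\|(I-E_b)f_{i-1}\|_2^2$. The projections of one layer commute, and each term of $f_{i-1}$ meets at most $C$ of their blocks. Decomposing $f_{i-1}$ into their joint eigenspaces and then using~\eqref{eq:proj}, we get
\[
\sum_{b:\,j(b)=j}\|(I-E_b)f_{i-1}\|_2^2\le C\Big\|f_{i-1}-\prod_{b:\,j(b)=j}E_bf_{i-1}\Big\|_2^2\le C\ell\big(\|f_{i-1}\|_2^2-\|f_i\|_2^2\big)\,.
\]
Sum over the $\ell$ layers. The sum over $i$ then telescopes.
\end{proof}

\section{Concentration for general polynomials}\label{sec:general}

When $d\ge2$, the function removed by a block is no longer local. However, if we freeze the spins around the block, its order drops by one, and the conditioned measure is still $M$-mixing. To iterate this we need a norm that records the smoothing done at the previous scale.

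For a set of sites $W$ let
\[
\|u\|_W^2=\max_\xi\E_\pi[u^2\mid\sigma_W=\xi]\,.
\]
This increases with $W$, and $\|u\|_\emptyset=\|u\|_2$. At scale $s$, let $\nabla_au(\sigma)=u(\sigma)-u(\sigma')$, where $\sigma'$ is $\sigma$ with all spins in $\Lambda(a,L)$ set to $+1$. These operators commute, and $\nabla_a$ annihilates the functions that ignore $\Lambda(a,L)$. For finite $\cS\subset\Z^D$ put
\[
\nabla_\cS=\prod_{a\in\cS}\nabla_a\,,\qquad U_\cS=\Lambda(\cS,5L)\,.
\]
By (i), changing spins in $\Lambda(\cS,L)$ does not affect the conditional law outside $U_\cS$. Therefore
\begin{equation}\label{eq:nabla}
\|\nabla_\cS u\|_{U_\cS}\le2^{|\cS|}\|u\|_{U_\cS}\,.
\end{equation}
With a constant $\epsilon=\epsilon(D,M)\in(0,1)$ to be fixed in Lemma~\ref{lem:key}, define
\[
N_s(u)=\sum_{\cS}\epsilon^{|\cS|}\,\|\nabla_\cS u\|_{U_\cS}^2\,.
\]
The sum is over all finite $\cS$, including the empty set, and has finitely many nonzero terms.

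Call $\cA\subset\Z^D$ \emph{separated} if its points are at mutual distance more than $4L$. For finite separated $\cA$, define the circuit $P_\cA$ as follows. Its factor at $a\in\cA$ is $I-E_a$. Its factor at $b$ is $I$ if $b$ comes after some $a\in\cA$ with $|a-b|\le4L$. All other factors are $E_b$. In particular $P_\emptyset=P$.

\begin{lemma}\label{lem:expand}
Let $u$ have order $k$ at scale $s$, and let $p\ge2$. Then
\[
\|u\|_p^2\le\sum_{\cA\ \mathrm{separated},\ |\cA|\le k}p^{|\cA|}\,\|P_\cA u\|_p^2\,.
\]
Moreover $P_\cA u=P_\cA\nabla_\cA u$, and once the spins in $U_\cA$ are fixed, this function has order $k-|\cA|$ at scale $2s$.
\end{lemma}

\begin{proof}
Go through the indices in order. At each index $a$, split the current function using~\eqref{eq:smooth}, unless the current branch has already taken $I-E_b$ at some $b$ with $|a-b|\le4L$. The branches correspond to the separated sets, so we obtain the inequality without the restriction $|\cA|\le k$.

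The function $u-\nabla_\cA u$ is a sum of functions that each ignore some $\Lambda(a,L)$ with $a\in\cA$. By~\eqref{eq:kill}, $P_\cA$ annihilates it.

Finally, take a term of $u$ supported on $W_1\cup\dots\cup W_k$, where $\diam W_i\le4\ell s$. By~\eqref{eq:kill}, its image under $P_\cA$ vanishes unless each $\Lambda(a,L)$ with $a\in\cA$ meets some $W_i$. These boxes are more than $2Ls>4\ell s$ apart, so different boxes meet different $W_i$. In particular $|\cA|\le k$. The image is supported on $\bigcup_iW_i^{+2\ell s}$, and at least $|\cA|$ of these $k$ sets lie in $\Lambda(\cA,L+6\ell)\subset U_\cA$.
\end{proof}

The following lemma is the main step. It is essential that its constant equals $1$ when $\cA=\emptyset$, because this case can occur at every scale.

\begin{lemma}\label{lem:key}
There are $\epsilon\in(0,1)$ and $C_1\ge4$, depending only on $D$ and $M$, with the following property. Fix a scale $s$, a finite separated set $\cA$ and a configuration $\xi$ on $U_\cA$. Let $N_{2s}^\xi$ denote $N_{2s}$ for the measure $\pi^\xi=\pi(\cdot\mid\sigma_{U_\cA}=\xi)$. Then for every function $u$,
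\[
N_{2s}^\xi(P_\cA u)\le C_1^{|\cA|}\,\|u\|_{U_\cA}^2\,.
\]
\end{lemma}

\begin{proof}
Unprimed symbols refer to $\pi$ at scale $s$, and primed symbols refer to $\pi^\xi$ at scale $2s$. Thus $\nabla'_z$ acts on the spins in $\Lambda(2z,2L)\setminus U_\cA$, and $U'_\cS=\Lambda(2\cS,10L)\setminus U_\cA$. We must bound $\sum_\cS\epsilon^{|\cS|}X(\cS)$, where $X(\cS)=\|\nabla'_\cS P_\cA u\|_{U'_\cS}^2$ is computed under $\pi^\xi$. Fix $\cS$ in the first three steps.

\smallskip\noindent\emph{Step 1: factoring the circuit.}
Join $z,z'\in\cS$ when $|z-z'|\le12L$. Let $\cS_0$ be the union of the components that contain a point $z$ with $\dist(2z,\cA)\le24L$. Let $\cS_1,\ldots,\cS_q$ be the other components, and let $\cS_*$ be their union. The \emph{pyramid} at $y\in\Z^D$ is the set
\[
\{a:|a-y|\le10L+j(a)\}\,.
\]
Let $\Gamma_0$ be the union of the pyramids at the points of $\cA\cup2\cS_0$. For $i\ge1$ let $\Gamma_i$ be the union of the pyramids at the points of $2\cS_i$. The sets $\Gamma_0,\ldots,\Gamma_q$ are at mutual distance more than $2L$, and their union $\Gamma$ has size at most $C(|\cA|+|\cS|)$.

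If $a\in\Gamma$, and $b$ is in a later layer with $|a-b|\le1$, then $b\in\Gamma$. So the factors indexed by $\Gamma$ can be moved past all later factors outside $\Gamma$. This gives
\[
P_\cA=KF\,,\qquad K=K_0K_1\cdots K_q\,,
\]
where $K_i$ is the ordered product of the factors of $P_\cA$ in $\Gamma_i$, and $F$ is that of the factors outside $\Gamma$. Every factor outside $\Gamma_0$ is of the form $E_a$.

For $i\ge1$ pick $z_i\in\cS_i$, and set
\[
B_i=\Lambda(2z_i,3L)\,,\qquad g=\prod_{i=1}^q(I-E_{B_i})\,Fu\,.
\]
Then $Fu-g$ is a sum of functions that each ignore some $B_i$. By~\eqref{eq:cone}, the image of such a function under $K$ ignores $\Lambda(2z_i,2L)$, and so is annihilated by $\nabla'_{z_i}$. Hence $\nabla'_\cS P_\cA u=\nabla'_\cS Kg$. By~\eqref{eq:nabla} there is a configuration $\zeta$ on $U_\cA\cup U'_\cS$, extending $\xi$, such that
\begin{equation}\label{eq:step1}
X(\cS)\le4^{|\cS|}\,\E_\pi\big[v\,(Kg)^2\big]\,,
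\end{equation}
where $v$ is the density with respect to $\pi$ of the measure conditioned on $\zeta$.

\smallskip\noindent\emph{Step 2: removing the conditioning.}
Expand the factors $I-E_a$ to write $K=\sum_{\cI\subset\cA}(-1)^{|\cI|}K^\cI$, where $K^\cI$ has the factor $E_a$ for $a\in\cI$ and the factor $I$ for $a\in\cA\setminus\cI$. Each $K^\cI$ is a Markov operator, so
\[
(Kg)^2\le2^{|\cA|}\sum_\cI K^\cI(g^2)\,.
\]
Let $W=\Lambda(\cA,4L+1)$. A site within distance $s/4$ of $U_\cA\cup U'_\cS$ lies in the core of some $a\in\Gamma$. If the factor of $K^\cI$ at $a$ is not $E_a$, then $\dist(a,\cA)\le4L$ and the site lies in $W$. Lemma~\ref{lem:flat} therefore gives
\[
(K^\cI)^*v\le C^{|\cA|+|\cS|}\,w_\cI\,,\qquad\mbox{where}\quad w_\cI=\E_\pi\big[(K^\cI)^*v\mid\sigma_W\big]\,.
\]
We claim that the probability density $w_\cI$ depends only on $\cA$, $\cI$ and $\xi$. Indeed, if $\varphi$ is supported on $W$, then $K^\cI\varphi$ is supported on $W^{+2\ell s}\subset U_\cA$. Thus
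\[
\E_\pi[w_\cI\varphi]=\E_\pi[v\,K^\cI\varphi]=(K^\cI\varphi)(\xi)\,.
\]
The right side involves only blocks that meet $U_\cA$, and these belong to the pyramids at $\cA$ whatever $\cS$ is. This proves the claim.

Let $w$ be the average of the $w_\cI$. It is a probability density supported on $W$ that does not depend on $\cS$, and~\eqref{eq:step1} becomes
\begin{equation}\label{eq:step2}
X(\cS)\le C^{|\cA|+|\cS|}\,\E_\pi[w\,g^2]\,.
\end{equation}

\smallskip\noindent\emph{Step 3: orthogonality.}
For finite $\cX\subset\Z^D\setminus\Gamma_0$, let $G_\cX$ be the circuit with factors $I-E_a$ on $\cX$, $I$ on $\Gamma_0$, and $E_a$ elsewhere. It depends on $\cS$ only through $\cS_0$. Neither the blocks outside $\Gamma_0$ nor the $B_i$ meet $W$. We may therefore compute under $\pi(\cdot\mid\sigma_W)$ and average against $w$ afterwards. Pythagoras' theorem, applied once for each factor, gives
\begin{equation}\label{eq:bessel}
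\sum_\cX\E_\pi\big[w\,(G_\cX u)^2\big]=\E_\pi[w\,u^2]\le\|u\|_{U_\cA}^2\,.
\end{equation}
For $i\ge1$ and $\cX\subset\Gamma_i$, let $K_{i,\cX}$ be $K_i$ with $E_a$ replaced by $I-E_a$ on $\cX$. Lemma~\ref{lem:gap}, inequality~\eqref{eq:proj} and Pythagoras give, as quadratic forms,
\[
0\le I-E_{B_i}\le C|\Gamma_i|\,(I-K_i^*K_i)=C|\Gamma_i|\sum_{\emptyset\ne\cX\subset\Gamma_i}K_{i,\cX}^*K_{i,\cX}\,.
\]
Operators with different $i$ commute, so these inequalities can be multiplied. We evaluate the product on $Fu$. Write $\cX\sim\cS_*$ if $\cX\subset\Gamma_1\cup\dots\cup\Gamma_q$ and $\cX$ meets each of these $q$ sets. For such $\cX$, the rearrangement of Step~1 shows that $\prod_iK_{i,\cX\cap\Gamma_i}F=G_\cX$. Also $\prod_{i\ge1}C|\Gamma_i|\le C^{|\cS_*|}$ for a larger $C$. Hence
\begin{equation}\label{eq:step3}
\E_\pi[w\,g^2]\le C^{|\cS_*|}\sum_{\cX\sim\cS_*}\E_\pi\big[w\,(G_\cX u)^2\big]\,.
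\end{equation}
When $\cS_*=\emptyset$, the only term is $\cX=\emptyset$ and~\eqref{eq:step3} is an equality.

\smallskip\noindent\emph{Step 4: counting.}
By~\eqref{eq:step2} and~\eqref{eq:step3}, with a constant $C$ that does not depend on $\epsilon$,
\begin{equation}\label{eq:step4}
N_{2s}^\xi(P_\cA u)\le C^{|\cA|}\sum_{\cS_0}(C\epsilon)^{|\cS_0|}\sum_\cX\E_\pi\big[w\,(G_\cX u)^2\big]\sum_{\cS_*:\,\cX\sim\cS_*}(C\epsilon)^{|\cS_*|}\,.
\end{equation}
In a graph of maximum degree $m$, at most $2^{|Y|+mn}$ sets of size $n$ have all their components meeting a given set $Y$. This is because such a set is determined by querying $Y$ and then the neighbors of each point found.

If $\cX=\emptyset$, the innermost sum in~\eqref{eq:step4} equals $1$. If $\cX\ne\emptyset$ and $\cX\sim\cS_*$ with $|\cS_*|=n$, then $n\ge1$, $|\cX|\le Cn$, and each component of $\cS_*$ meets $\{z:\dist(2z,\cX)\le11L\}$. So there are at most $C^n$ such sets $\cS_*$, and for small $\epsilon$ the innermost sum is at most $1$. By~\eqref{eq:bessel}, the sum over $\cX$ is then at most $\|u\|_{U_\cA}^2$.

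Each component of $\cS_0$ meets $\{z:\dist(2z,\cA)\le24L\}$. If $\cA=\emptyset$, this forces $\cS_0=\emptyset$. Otherwise there are at most $C^{|\cA|+n}$ choices of $\cS_0$ of size $n$. In both cases $\sum_{\cS_0}(C\epsilon)^{|\cS_0|}\le C^{|\cA|}$ for small $\epsilon$ and a larger $C$. This completes the proof.
\end{proof}

At the initial scale, condition (ii) takes the place of smoothing.

\begin{lemma}\label{lem:start}
If $f$ has order $d$ at scale $s$, then $N_s(f)\le C_2^d\,\|f\|_2^2$ with $C_2=C_2(D,M,s)$.
\end{lemma}

\begin{proof}
In this proof constants may depend on $s$. For separated $\cA$ let
\[
f_\cA=\prod_{a\in\cA}(I-E_{\Lambda(a,L)})f\,.
\]
The projections commute, and each term of $f$ meets at most $d$ of the boxes. So $f_\cA=0$ when $|\cA|>d$.

Given $\cS$, choose a maximal separated subset $\cA$. With $n=(8L+1)^D$ we have $|\cS|\le n|\cA|$, and each $\cA$ arises from at most $2^{n|\cA|}$ sets $\cS$. Since $\nabla_\cS f=\nabla_\cS f_\cA$, we obtain from~\eqref{eq:nabla} and (ii) that
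\[
\|\nabla_\cS f\|_{U_\cS}^2\le4^{|\cS|}M^{|U_\cS|}\|f_\cA\|_2^2\,.
\]
Hence $N_s(f)\le C^d\sum_\cA\|f_\cA\|_2^2$.

For a separated set $\cY$, decompose $f$ into the joint eigenspaces of the projections $I-E_{\Lambda(a,L)}$, $a\in\cY$. Each nonzero component is fixed by at most $d$ of them, so $\sum_{\cA\subset\cY}\|f_\cA\|_2^2\le2^d\|f\|_2^2$. Now mark indices independently with probability $\frac12$, and let $\cY$ consist of the marked indices with no other mark within distance $4L$. Every separated $\cA$ lies in $\cY$ with probability at least $2^{-n|\cA|}$. Taking expectations gives $\sum_\cA\|f_\cA\|_2^2\le2^{(n+1)d}\|f\|_2^2$.
\end{proof}

\begin{proof}[\textbf{\emph{Proof of~\eqref{eq:bonami}}}]
By Lemma~\ref{lem:ising}, it suffices to prove the statement for $M$-mixing measures. Let $s_0=\max\{1,\lceil R\rceil\}$ and $A=C_1p/\epsilon$. We claim that for every $s\in\{s_0,2s_0,4s_0,\ldots\}$, every $M$-mixing measure on a subset of $V$, and every $u$ of order $k$ at scale $s$,
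\begin{equation}\label{eq:claim}
\|u\|_p^2\le A^kN_s(u)\,.
\end{equation}
For $k=0$ the function is constant and the claim is trivial. For general $k$ we use downward induction on $s$. If $V\subset\{|x|<s\}$ and $k\ge1$, then
\[
\|u\|_\infty\le\|u\|_2+2\|\nabla_0u\|_\infty\qquad\mbox{and}\qquad N_s(u)\ge\|u\|_2^2+\epsilon\|\nabla_0u\|_\infty^2\,.
\]
So~\eqref{eq:claim} holds because $A\ge8/\epsilon$.

Now assume~\eqref{eq:claim} at scale $2s$. We apply Lemma~\ref{lem:expand}, then the induction hypothesis under each $\pi^\xi$, and then Lemma~\ref{lem:key} to $\nabla_\cA u$:
\begin{align*}
\|u\|_p^2&\le\sum_\cA p^{|\cA|}\max_\xi\|P_\cA u\|_{L^p(\pi^\xi)}^2
\le\sum_\cA p^{|\cA|}A^{k-|\cA|}\max_\xi N_{2s}^\xi(P_\cA\nabla_\cA u)\\
&\le A^k\sum_\cA\Big(\frac{C_1p}A\Big)^{|\cA|}\|\nabla_\cA u\|_{U_\cA}^2\le A^kN_s(u)\,.
\end{align*}
This proves~\eqref{eq:claim}. The function $f$ has order $d$ at scale $s_0$, so Lemma~\ref{lem:start} gives $\|f\|_p^2\le(C_1C_2p/\epsilon)^d\|f\|_2^2$.
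\end{proof}

\begin{proof}[\textbf{\emph{Proof of~\eqref{eq:tail}}}]
Let $C_0$ be the constant just obtained in~\eqref{eq:bonami}, and put $p=r^{2/d}/(eC_0)$. If $p\ge2$, apply Markov's inequality to $|f-\E_\pi f|^p$. The probability in~\eqref{eq:tail} is then at most $e^{-dp/2}\le e^{-p/2}$. If $p<2$, then $3e^{-p/2}>1$. So both~\eqref{eq:bonami} and~\eqref{eq:tail} hold with $C=2eC_0$.
\end{proof}

\section{An application to testing the critical model}

In~\cite{GLP}, variance bounds for polynomials were used to test a high-temperature Ising model against the uniform measure. Theorem~\ref{thm:main} allows the null hypothesis to be critical, and it determines the difficulty of testing against any given alternative. Write $d_{\mathrm{TV}}$ for total variation distance, and let $d_{\mathrm H}(\pi,\nu)=\|\sqrt{\nu/\pi}-1\|_2$ be the Hellinger distance.

\begin{theorem}\label{thm:test}
Let $\pi$ be a planar Ising model on $V$ satisfying~\eqref{eq:hyp}, with Hamiltonian $H_\pi$. Let $\nu\ne\pi$ be any Ising model on $V$, with arbitrary real fields and arbitrary real couplings between all pairs of sites, and with Hamiltonian $H_\nu$. Put $\tau^2=\var_\pi(H_\nu-H_\pi)$. Then, with absolute implicit constants,
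\[
d_{\mathrm{TV}}(\pi,\nu)\asymp d_{\mathrm H}(\pi,\nu)\asymp\min\{1,\tau\}\,.
\]
Consequently, the number of independent samples needed to distinguish $\pi$ from $\nu$ with probability $\frac34$ has order $\max\{1,\tau^{-2}\}$.
\end{theorem}

No temperature condition is placed on $\nu$. The quantity $\tau^2$ is a quadratic form in the change of parameters, and its coefficients involve only correlations of at most four spins under $\pi$.

\begin{proof}
Always $d_{\mathrm{TV}}\le d_{\mathrm H}\le\sqrt2$. So it is enough to bound $d_{\mathrm H}$ from above for small $\tau$, and to bound $d_{\mathrm{TV}}$ from below.

Let $f$ be $H_\pi-H_\nu$, centered under $\pi$. It has degree at most $2$, so~\eqref{eq:bonami} gives $\|f\|_p\le Cp\tau$. If $eC\tau\le\frac12$, then
\[
\|e^{f/2}-1\|_2\le\sum_{n\ge1}\frac{\|f\|_{2n}^n}{2^n\,n!}\le\sum_{n\ge1}(eC\tau)^n\le2eC\tau\,.
\]
Since $\sqrt{\nu/\pi}=e^{f/2}/\|e^{f/2}\|_2$, it follows that $d_{\mathrm H}\le4eC\tau$.

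For the lower bound, $g=\log(\nu/\pi)$ is a polynomial of degree at most $2$ with $\|g\|_2\ge\tau$. By~\eqref{eq:bonami}, $\|g\|_4\le4C\|g\|_2$. The Paley--Zygmund inequality then gives $\P_\pi(|g|\ge\tau/2)\ge c$ for an absolute $c>0$. Thus
\[
d_{\mathrm{TV}}(\pi,\nu)=\tfrac12\E_\pi|e^g-1|\ge\tfrac c2\big(1-e^{-\tau/2}\big)\,.
\]
The last assertion follows because the affinity $1-\frac12d_{\mathrm H}^2$ is multiplicative over independent samples, and $\frac12d_{\mathrm H}^2\le d_{\mathrm{TV}}\le d_{\mathrm H}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AKPS} R.~Adamczak, M.~Kotowski, B.~Polaczyk and M.~Strzelecki. A note on concentration for polynomials in the Ising model. \emph{Electron. J. Probab.} 24, 2019.

\bibitem{AALV} D.~Aharonov, I.~Arad, Z.~Landau and U.~Vazirani. The detectability lemma and quantum gap amplification. In \emph{Proc. STOC}, 2009.

\bibitem{AAV} A.~Anshu, I.~Arad and T.~Vidick. Simple proof of the detectability lemma and spectral gap amplification. \emph{Phys. Rev. B} 93, 2016.

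\bibitem{BD} R.~Bauerschmidt and B.~Dagallier. Log-Sobolev inequality for near critical Ising models. \emph{Comm. Pure Appl. Math.} 77, 2024.

\bibitem{Bonami} A.~Bonami. \'Etude des coefficients de Fourier des fonctions de $L^p(G)$. \emph{Ann. Inst. Fourier} 20, 1970.

\bibitem{CGN} F.~Camia, C.~Garban and C.~M. Newman. Planar Ising magnetization field I. Uniqueness of the critical scaling limit. \emph{Ann. Probab.} 43, 2015.

\bibitem{CGT} J.-R. Chazottes, S.~Gallo and D.~Takahashi. Finitary coding and Gaussian concentration for random fields. arXiv:2602.14618, 2026.

\bibitem{CHI} D.~Chelkak, C.~Hongler and K.~Izyurov. Conformal invariance of spin correlations in the planar Ising model. \emph{Ann. of Math.} 181, 2015.

\bibitem{DDK} C.~Daskalakis, N.~Dikkala and G.~Kamath. Concentration of multilinear functions of the Ising model with applications to network data. arXiv:1710.04170, 2017.

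\bibitem{DSS} J.~Ding, J.~Song and R.~Sun. A new correlation inequality for Ising models with external fields. \emph{Probab. Theory Related Fields} 186, 2023.

\bibitem{DHN} H.~Duminil-Copin, C.~Hongler and P.~Nolin. Connection probabilities and RSW-type bounds for the two-dimensional FK Ising model. \emph{Comm. Pure Appl. Math.} 64, 2011.

\bibitem{FSS} J.~Fr\"ohlich, B.~Simon and T.~Spencer. Infrared bounds, phase transitions and continuous symmetry breaking. \emph{Comm. Math. Phys.} 50, 1976.

\bibitem{GLP} R.~Gheissari, E.~Lubetzky and Y.~Peres. Concentration inequalities for polynomials of contracting Ising models. \emph{Electron. Commun. Probab.} 23, 2018.

\bibitem{GSS} F.~G\"otze, H.~Sambale and A.~Sinulis. Higher order concentration for functions of weakly dependent random variables. \emph{Electron. J. Probab.} 24, 2019.

\bibitem{KR} S.~Karlin and Y.~Rinott. Classes of orderings of measures and related correlation inequalities I. \emph{J. Multivariate Anal.} 10, 1980.

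\bibitem{LMX} X.~Li, W.~Mei and A.~Xia. Scaling relations for the three-dimensional Ising model. arXiv:2612.27027, 2026.

\bibitem{LS} E.~Lubetzky and A.~Sly. Critical Ising on the square lattice mixes in polynomial time. \emph{Comm. Math. Phys.} 313, 2012.

\bibitem{MW} B.~M. McCoy and T.~T. Wu. \emph{The Two-Dimensional Ising Model}. Harvard University Press, 1973.

\bibitem{Nelson} E.~Nelson. The free Markoff field. \emph{J. Funct. Anal.} 12, 1973.

\bibitem{Newman} C.~M. Newman. Inequalities for Ising models and field theories which obey the Lee--Yang theorem. \emph{Comm. Math. Phys.} 41, 1975.

\bibitem{RX} \'E.~Ricard and Q.~Xu. A noncommutative martingale convexity inequality. \emph{Ann. Probab.} 44, 2016.

\end{thebibliography}

\end{document}
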